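\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bd}{\boldsymbol}
\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\T}{\ten{T}}
\newcommand{\D}{\ten{D}}
\newcommand{\W}{\ten{W}}
\newcommand{\E}{\ten{E}}
\newcommand{\Z}{\ten{Z}}
\newcommand{\A}{\ten{A}}
\newcommand{\U}{\bd{U}}
\newcommand{\V}{\bd{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PT}{\mathcal{P}_{\mathbb{T}}}
\newcommand{\Mr}{\mathbb{M}_{\bd{r}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sep}[1]{\langle #1\rangle}
\newcommand{\fro}[1]{\|#1\|_F}
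\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\dof}{\overline{\operatorname{dof}}}
\newcommand{\TTSVD}{\operatorname{TTSVD}_{\bd{r}}}

\begin{document}

\title{A Short Convergence Proof of Online Riemannian Gradient Descent
for Tensor Trains and Matrix Product Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai, Li, Zhang and Zhang reduced the tomography of matrix product operators to
noisy tensor-train (TT) completion and showed that online Riemannian gradient
descent (oRGD) converges linearly from a warm start. We give a short and
self-contained proof of their theorem. One elementary matrix inequality controls
both the TTSVD retraction and the curvature of the TT manifold, with no loss in
the tensor order $n$. Incoherence holds automatically near the target and need
not be tracked along the iterations. What remains is an exponential moment bound
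for a single scalar process. The same proof allows a step size of order $n^{-1}$
in place of $n^{-2}$, a larger initial error and more noise, and it applies with
or without trimming.
\end{abstract}

\section{Introduction}

\subsection{Background}

Quantum state tomography asks for the density matrix of a system of $n$ qudits,
given measurement data. When this matrix is a matrix product operator (MPO), its
coefficients in a product basis form a tensor of low TT rank
\cite{oseledets2011}, and each measured observable reveals one noisy entry. Cai,
Li, Zhang and Zhang \cite{CLZZ} process these entries one at a time by oRGD. Their
main result \cite[Theorem~3]{CLZZ} is that the error decreases geometrically until
it reaches the noise level.

Offline Riemannian methods for TT completion were analyzed in \cite{CLX}, where
large entries are trimmed at every step to keep the iterates incoherent, and in
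\cite{BZ}, where trimming is avoided but the radius of convergence shrinks with
the fraction of observed entries. Online completion was studied for matrices in
\cite{JKN} and for Tucker tensors, without trimming, in \cite{LCCX}.

The only proof of \cite[Theorem~3]{CLZZ} known to us is the original one. It
imports three substantial results from \cite{CLX}: a perturbation bound for TTSVD,
which rests on the spectral representation formula of \cite{xia2021}; a curvature
bound for the TT manifold; and the incoherence of the TTSVD of a trimmed tensor.
It then runs an induction on the error, the size of the noise and the incoherence
together, and controls a weighted martingale by uniform and fourth-moment
estimates.

\subsection{Main Results}

We prove the full theorem (Theorem~\ref{thm:local}) without these tools. Besides
the formula for the tangent projection, which is part of the algorithm, we use
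only the singular value decomposition (SVD) and textbook inequalities. There are
three steps.

\emph{First, the TTSVD error is compared with the perturbation block by block.}
The blocks are mutually orthogonal, so nothing is lost in summing them. For a
perturbation of norm $\delta$, the squared error is at most
$\delta^2(1+O(\delta^2/\lmin^2))$, where \cite[Lemma~26]{CLX} has
$\delta^2(1+O(n\delta/\lmin))$. The same argument bounds the curvature without the
factor of order $n$ in \cite[Lemma~27]{CLX} and \cite[Lemma~3.1]{BZ}.

\emph{Second, every point of the manifold near the target is incoherent.} As in
\cite{CLZZ}, we expand the error using the left factors of one tensor and the
right factors of the other. Our observation is that this bounds the largest entry
of a nearby tensor by that of the target plus a small multiple of itself, which
can be absorbed.

\emph{Third, one exponential moment replaces the martingale estimates.} This
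device is well known. It goes back at least to the drift analysis of \cite{hajek},
and similar recursions for strongly convex stochastic gradient descent appear in
\cite{BJK,CFW}.

The argument gives more than \cite{CLZZ} states.

\begin{theorem}[Informal version of Theorem~\ref{thm:general}]
Treat $d$ and the incoherence parameter $\mu$ as constants, and let $\theta\ge1$
and $0<\zeta\le1/2$. From any point of the manifold within distance
$c\lmin/(\rmax\sqrt{\theta n})$ of the target, oRGD attains error $\zeta\lmin$
using $O(\theta n\rmax^2\log\frac1\zeta)$ exact entries, except with probability
$O(e^{-\theta}\log\frac1\zeta)$.
\end{theorem}

The corresponding statement in \cite{CLZZ} has radius of order
$\lmin/(n^2\rmax^2)$ and uses a number of entries quadratic in $n$.
Remark~\ref{rem:physical} discusses the size of $\mu$ for physical states.

\subsection{Notation}

Fix $n,d\ge2$. Tensors, written $\T,\Z,\dots$, are real of order $n$ and size
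$d^2\times\cdots\times d^2$. Matrices are written $\U,\V,\dots$, and linear maps on
tensors $\cL,\cQ,\dots$. The symbols $\fro{\cdot}$, $\|\cdot\|$,
$\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ stand for the Frobenius norm, the
spectral norm, the largest modulus of an entry, and the largest Euclidean norm of a
row. For $\bd r=(r_1,\dots,r_{n-1})$ we put $\rmax=\max_kr_k$ and $r_0=r_n=1$.

\section{Preliminaries}

In this section we fix the tensor terminology and the measurement model. Both are
those of \cite{CLZZ}.

\subsection{Tensor Trains and Related Operations}

\textit{Separation and condition number.}
The separation $\Z^{\sep k}$ is the $d^{2k}\times d^{2(n-k)}$ matrix that has the
first $k$ indices of $\Z$ as its row index. Let $\Mr$ be the set of tensors $\T$
with $\operatorname{rank}\T^{\sep k}=r_k$ for $1\le k<n$. The smallest and largest
nonzero singular values among these $n-1$ matrices are $\lmin(\T)$ and
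$\lambda_{\max}(\T)$. For the target $\T^*$ we write $\lmin=\lmin(\T^*)$ and
$\kappa_0=\lambda_{\max}(\T^*)/\lmin$.

\textit{Nested projections.}
Suppose that
\begin{equation}\label{eq:chain}
\U_0=1,\qquad \U_k=(\U_{k-1}\otimes\bd I_{d^2})\bd L_k\quad(1\le k<n),
\end{equation}
where $\bd L_k\in\mathbb R^{d^2r_{k-1}\times r_k}$ has orthonormal columns. Define
orthogonal projections by $(\cL_k\Z)^{\sep k}=\U_k\U_k^\top\Z^{\sep k}$ for
$0\le k<n$, and let $\cL_n=0$. On the $k$-th separation, $\cL_{k-1}$ is left
multiplication by $\U_{k-1}\U_{k-1}^\top\otimes\bd I_{d^2}$, so \eqref{eq:chain}
shows that the ranges of the $\cL_k$ decrease. Therefore
\[
\cQ_k=\cL_{k-1}-\cL_k,\qquad 1\le k\le n,
\]
are mutually orthogonal projections that sum to the identity, and $\cQ_k$ acts on
the $k$-th separation by left multiplication.

\textit{Tensor train singular value decomposition.}
Given $\W$, the TTSVD \cite{oseledets2011} builds a chain \eqref{eq:chain} by
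taking for $\bd L_k$ the leading $r_k$ left singular vectors of
$(\U_{k-1}\otimes\bd I_{d^2})^\top\W^{\sep k}$, and returns
$\TTSVD(\W)=\cL_{n-1}\W$. As $\U_{k-1}\otimes\bd I_{d^2}$ has orthonormal columns,
$\U_k$ consists of leading left singular vectors of $(\cL_{k-1}\W)^{\sep k}$. Thus
\begin{equation}\label{eq:ttsvd}
(\cL_k\W)^{\sep k}\ \text{ is a rank-$r_k$ truncated SVD of }\
(\cL_{k-1}\W)^{\sep k}.
\end{equation}

\subsection{Measurement Model}

For a density matrix $\bd\rho^*$, let
$\T^*(\omega)=\langle\bd A_\omega,\bd\rho^*\rangle$, where $\{\bd A_\omega\}$ is
the orthonormal product basis of Pauli or generalized Gell-Mann matrices. This
change of basis preserves Frobenius distances. The convergence theorem concerns
only the tensor $\T^*$, under the following assumption.

\begin{assumption}\label{ass}
The target satisfies $\T^*\in\Mr$ and $d^n\|\T^*\|_\infty\le\nu\fro{\T^*}$. We set
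$\mu=\kappa_0^2\nu^2$. Necessarily $\nu,\kappa_0,\mu\ge1$.
\end{assumption}

In round $t$ an index $\omega_t$ is drawn uniformly and independently of the past.
We observe
\[
Y_t=\langle\E_t,\T^*\rangle+\epsilon_t,\qquad \E_t=d^n\bd e_{\omega_t},
\]
where $\bd e_\omega$ is a standard basis tensor. The scaling gives
\begin{equation}\label{eq:isotropy}
\Ex\,\langle\E_t,\A\rangle\langle\E_t,\Z\rangle=\langle\A,\Z\rangle
\quad\text{for all fixed }\A,\Z.
\end{equation}
The noise is centered with proxy variance $\sigma^2$. That is, conditionally on
the past and on $\omega_t$, we have $\Ex e^{p\epsilon_t}\le e^{p^2\sigma^2/2}$ for
all real $p$. Its law may depend on $\omega_t$, as that of shot noise does.

\section{Online Riemannian Gradient Descent}

\subsection{Fixed TT Rank Tensor Manifold}

The set $\Mr$ is a manifold of dimension
$\dof=d^2\sum_{k=1}^nr_{k-1}r_k-\sum_{k=1}^{n-1}r_k^2$ \cite{HRS}. For $\T\in\Mr$
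and $1\le k<n$, let $\U_k$ and $\V_k$ be orthonormal bases of the column and row
spaces of $\T^{\sep k}$, and put $\U_0=\V_n=1$. The columns of $\T^{\sep k}$ lie in
the range of $\U_{k-1}\otimes\bd I_{d^2}$, so the $\U_k$ form a chain
\eqref{eq:chain}. Its projections satisfy $\cQ_k\T=0$ for $k<n$. Define
$(\cR_k\Z)^{\sep k}=\Z^{\sep k}\V_k\V_k^\top$. This map acts on the right, so it
commutes with $\cQ_k$. The orthogonal projection onto the tangent space
$\mathbb T$ at $\T$ is \cite{LOV}
\begin{equation}\label{eq:tangent}
\PT=\sum_{k=1}^n\cQ_k\cR_k ,
\end{equation}
which is the formula of \cite{CLZZ} written without cores. Its trace is $\dof$,
and the term $k=n$ shows that $\dof\ge d^2$.

\subsection{Online RGD Algorithm}

Algorithm~\ref{alg} is the method of \cite{CLZZ}. Here $\mathbb T_t$ is the tangent
space at $\T_t$, and $\operatorname{Trim}_\xi$ replaces each entry by the nearest
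point of $[-\xi,\xi]$.

\begin{algorithm}[H]
\caption{online RGD (oRGD) \cite{CLZZ}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\T_0\in\Mr$, step size $\eta>0$, spikiness bound $\nu$.
\FOR{$t=0,1,\dots$}
\STATE $\T_t^+=\T_t-\eta\,(\langle\E_t,\T_t\rangle-Y_t)\,
        \mathcal P_{\mathbb T_t}\E_t$.
\STATE $\W_t=\operatorname{Trim}_{\xi_t}(\T_t^+)$, where
        $\xi_t=10\nu\fro{\T_t^+}/(9d^n)$.
\STATE $\T_{t+1}=\TTSVD(\W_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next statement is \cite[Theorem~3]{CLZZ} with explicit constants. The original
also assumes that $\T_0$ is incoherent, which we do not need.

\begin{theorem}[Local convergence of online RGD]\label{thm:local}
Let $c=C_1=1$, $C_0=51200$ and $C_2=960$. Under Assumption~\ref{ass}, let
$\T_0\in\Mr$ and
\[
\fro{\T_0-\T^*}\le c\eta\lmin,\qquad
C_0\eta\,n^2\mu^2\kappa_0^4\rmax^2d^2\log d\le1,\qquad
\lmin^2\ge C_1n^2\eta^{-1}\dof\,\sigma^2 .
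\]
For each $T\ge1$, the following holds with probability greater than $1-3Td^{-20}$:
\[
\fro{\T_t-\T^*}^2\le2\Big(1-\frac\eta4\Big)^t\fro{\T_0-\T^*}^2
+C_2\eta\,\dof\,\sigma^2\qquad\text{for all }t\le T.
\]
\end{theorem}

We deduce it from a version whose hypotheses are the ones the proof uses.
Throughout,
\[
K=16\,nd^2\mu^2\rmax^2\ \ge128 .
\]

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass}, let $\T_0\in\Mr$ and $\theta\ge1$, and put
\[
b_t=2\Big(1-\frac\eta4\Big)^t\fro{\T_0-\T^*}^2+160\,\eta\,(\dof+\theta)\,\sigma^2 .
\]
Assume that $160\,\theta\eta K\le1$ and $b_0\le\eta\lmin^2/32$. Then, with
probability at least $1-(1+\eta T)e^{-\theta}$, we have $\T_t\in\Mr$ and
$\fro{\T_t-\T^*}^2\le b_t$ for all $t\le T$. The same is true if trimming is
omitted.
\end{theorem}

\begin{remark}[Spikiness of physical states]\label{rem:physical}
In both theorems, the number of measurements is polynomial in $n$ only if $\mu$ is.
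A density matrix has $\fro{\T^*}\le1$, and its coefficient on the normalized
identity is $d^{-n/2}$. Hence $\nu\ge d^{n/2}$ and $\mu\ge d^n$. The linear and
quadratic counts in the introduction should therefore be read as statements about
completing incoherent tensor trains. The theorems themselves hold for every $\mu$.
\end{remark}

\section{Technical Lemmas}

In this section we prove four lemmas. The first is a simple form of Wedin's
$\sin\Theta$ bound \cite{wedin}.

\begin{lemma}\label{lem:angle}
Let $1\le k<n$, let $\A$ be any tensor, and let $\V$ consist of $r_k$ leading right
singular vectors of $\A^{\sep k}$. If the rows of a matrix $\bd B$ lie in the row
space of $\T^{*\sep k}$, then
\[
\fro{\bd B\V}^2\ge\Big(1-\frac{4\fro{\A-\T^*}^2}{\lmin^2}\Big)\fro{\bd B}^2 .
\]
\end{lemma}

\begin{proof}
Let $\bd N=\bd I-\V\V^\top$. The norm $\|\A^{\sep k}\bd N\|$ is the $(r_k+1)$-th
singular value of $\A^{\sep k}$, which is at most $\fro{\A-\T^*}$ by Weyl's
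inequality. Hence $\|\T^{*\sep k}\bd N\|\le2\fro{\A-\T^*}$. Using the
pseudoinverse, write $\bd B=\bd C\,\T^{*\sep k}$ with
$\fro{\bd C}\le\fro{\bd B}/\lmin$. Then
$\fro{\bd B\bd N}\le2\fro{\A-\T^*}\fro{\bd B}/\lmin$, and
$\fro{\bd B\V}^2=\fro{\bd B}^2-\fro{\bd B\bd N}^2$.
\end{proof}

\begin{lemma}[Perturbation of TTSVD]\label{lem:ttsvd}
If $\delta=\fro{\W-\T^*}\le\lmin/4$, then $\TTSVD(\W)\in\Mr$ and
\[
\fro{\TTSVD(\W)-\T^*}^2\le\frac{\delta^2}{1-8\delta^2/\lmin^2}.
\]
\end{lemma}

\begin{proof}
Let $\D=\W-\T^*$ and $\gamma=1-8\delta^2/\lmin^2\in[\frac12,1]$, and let
$\cL_k,\cQ_k$ be the projections built by the TTSVD of $\W$. We show by induction
that
\begin{equation}\label{eq:block}
\gamma\fro{\cQ_k\T^*}^2\le\fro{\cQ_k\D}^2,\qquad1\le k<n.
\end{equation}
Let $1\le k\le n$, and assume \eqref{eq:block} for all smaller indices. Since
$\cL_{k-1}\W-\T^*=\cL_{k-1}\D-\sum_{j<k}\cQ_j\T^*$ is an orthogonal sum,
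\begin{equation}\label{eq:partial}
\fro{\cL_{k-1}\W-\T^*}^2
\le\fro{\cL_{k-1}\D}^2+\frac1\gamma\sum_{j<k}\fro{\cQ_j\D}^2
\le\frac{\delta^2}\gamma\le2\delta^2 .
\end{equation}
If $k<n$, let $\V$ contain the right singular vectors kept in \eqref{eq:ttsvd}. The
discarded part is $(\cQ_k\W)^{\sep k}$, so $(\cQ_k\W)^{\sep k}\V=0$. Now
Lemma~\ref{lem:angle}, with $\A=\cL_{k-1}\W$ and $\bd B=(\cQ_k\T^*)^{\sep k}$,
gives
\[
\gamma\fro{\cQ_k\T^*}^2\le\fro{(\cQ_k\T^*)^{\sep k}\V}^2
=\fro{(\cQ_k\D)^{\sep k}\V}^2\le\fro{\cQ_k\D}^2 .
\]
This proves \eqref{eq:block}, and \eqref{eq:partial} with $k=n$ is the asserted
bound. For $k<n$ the output is fixed by $\cL_k$, so its $k$-th separation has rank
at most $r_k$. The rank is at least $r_k$ because $\sqrt2\,\delta<\lmin$.
\end{proof}

\begin{lemma}[Closeness implies incoherence]\label{lem:local}
Let $\T\in\Mr$, $\D=\T-\T^*$ and $\delta=\fro\D$, and assume
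$K\delta^2\le\lmin^2$. Then, for every $\E=d^n\bd e_\omega$,
\[
\fro{\PT\D}^2\ge\tfrac{31}{32}\delta^2,\qquad
\fro{\PT\E}^2\le K,\qquad
\langle\E,\D\rangle^2\le K\delta^2 .
\]
\end{lemma}

\begin{proof}
Let $\U_k,\V_k,\cL_k,\cQ_k,\cR_k$ belong to $\T$, and let $\V_k^*,\cR_k^*$ belong
to $\T^*$. For $k<n$ we have $\cQ_k\D=-\cQ_k\T^*$, so the rows of
$(\cQ_k\D)^{\sep k}$ lie in the row space of $\T^{*\sep k}$. This has two
consequences. First, Lemma~\ref{lem:angle} with $\A=\T$ gives
$\fro{\cR_k\cQ_k\D}^2\ge(1-4/K)\fro{\cQ_k\D}^2$, which is also trivially true for
$k=n$. Summing over $k$ proves the first claim. Second,
\begin{equation}\label{eq:secant}
\cS\D=\D\quad\text{for the orthogonal projection}\quad
\cS=\sum_{k=1}^n\cQ_k\cR_k^* .
\end{equation}

Put $\alpha=d^n\|\T\|_\infty/\lmin(\T)$ and $\alpha_*=d^n\|\T^*\|_\infty/\lmin$.
Both are at least $1$, because $d^n\|\cdot\|_\infty\ge\fro\cdot$. Moreover
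$\alpha_*\le\nu\fro{\T^*}/\lmin\le\sqrt{\mu\rmax}$, so
\begin{equation}\label{eq:K}
4\sqrt n\,d\,\alpha_*\le4\sqrt n\,d\,\alpha_*^2\le\sqrt K .
\end{equation}
The rows of $\T^{\sep k}$ have norm at most $d^{n-k}\|\T\|_\infty$, and its columns
have norm at most $d^k\|\T\|_\infty$. Also
$\T^{\sep k}=\U_k\bd\Lambda_k\V_k^\top$ with
$\|\bd\Lambda_k^{-1}\|\le1/\lmin(\T)$. As in \cite{CLX}, it follows that
\[
\|\U_k\|_{2,\infty}\le\alpha d^{-k},\qquad
\|\V_k\|_{2,\infty}\le\alpha d^{k-n},\qquad\text{and likewise}\quad
\|\V_k^*\|_{2,\infty}\le\alpha_*d^{k-n}.
\]
These bounds hold for $\U_0=\V_n=\V_n^*=1$ too. Hence, for $1\le k\le n$,
\[
\fro{\cQ_k\cR_k\E}\le\fro{\cL_{k-1}\cR_k\E}
\le d^n\|\U_{k-1}\|_{2,\infty}\|\V_k\|_{2,\infty}\le d\alpha^2 ,
\]
and in the same way $\fro{\cQ_k\cR_k^*\E}\le d\alpha\alpha_*$. Summing squares and
using \eqref{eq:secant}, we obtain
\begin{equation}\label{eq:entry}
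\fro{\PT\E}\le\sqrt n\,d\,\alpha^2,\qquad
|\langle\E,\D\rangle|=|\langle\cS\E,\D\rangle|\le\sqrt n\,d\,\alpha\alpha_*\delta .
\end{equation}
The second bound holds for every $\omega$, so \eqref{eq:K} gives
$d^n\|\D\|_\infty\le\alpha\lmin/4$. Since
$\lmin(\T)\ge\lmin-\delta\ge\frac34\lmin$,
\[
\tfrac34\alpha\lmin\le d^n\|\T\|_\infty\le d^n\|\T^*\|_\infty+d^n\|\D\|_\infty
\le\alpha_*\lmin+\tfrac14\alpha\lmin .
\]
Thus $\alpha\le2\alpha_*$, and the last two claims follow from \eqref{eq:entry} and
\eqref{eq:K}.
\end{proof}

\begin{lemma}[One gradient step]\label{lem:step}
Let $\T,\D,\delta$ be as in Lemma~\ref{lem:local}. Draw $(\E,\epsilon)$ from the
measurement model and set $\T^+=\T-\eta(\langle\E,\D\rangle-\epsilon)\PT\E$. If
$s>0$ and each of $\eta K$, $s\eta K\delta^2$ and $s\eta\sigma^2$ is at most
$1/40$, then
\[
\Ex\exp\big(s\fro{\T^+-\T^*}^2\big)\le
\exp\Big(s\big[(1-\tfrac32\eta)\delta^2+5\eta^2\dof\,\sigma^2\big]\Big).
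\]
\end{lemma}

\begin{proof}
Put $u=\langle\E,\D\rangle$, $v=\langle\PT\E,\D\rangle$ and $w=\fro{\PT\E}^2$. By
Lemma~\ref{lem:local} and \eqref{eq:isotropy},
\begin{equation}\label{eq:moments}
u^2,v^2\le K\delta^2,\qquad w\le K,\qquad
\tfrac{31}{32}\delta^2\le\Ex uv=\Ex v^2\le\Ex u^2=\delta^2,\qquad \Ex w=\dof .
\end{equation}
The change in the squared error is
\[
H:=\fro{\T^+-\T^*}^2-\delta^2=-2\eta(u-\epsilon)v+\eta^2(u-\epsilon)^2w
\le-2\eta uv+2\eta^2wu^2+2\eta v\epsilon+2\eta^2w\epsilon^2 .
\]

We first average over $\epsilon$ with $\E$ fixed, by the usual Gaussian
linearization. If $g$ is an independent standard normal variable,
$p\in\mathbb R$, $q\ge0$ and $q\sigma^2\le1/4$, then
\[
\Ex e^{p\epsilon+q\epsilon^2}=\Ex e^{(p+\sqrt{2q}\,g)\epsilon}
\le\Ex e^{\sigma^2(p+\sqrt{2q}\,g)^2/2}
=\frac{1}{\sqrt{1-2q\sigma^2}}\exp\Big(\frac{p^2\sigma^2}{2(1-2q\sigma^2)}\Big)
\le e^{p^2\sigma^2+2q\sigma^2}.
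\]
Take $p=2s\eta v$ and $q=2s\eta^2w$, so that $q\sigma^2\le1/800$. Since
$2\eta w\le1/20$ and $4s\eta\sigma^2\le1/10$, we get $\Ex e^{sH}\le\Ex e^X$, where
\[
X=s\eta\big(-2uv+\tfrac1{20}u^2+\tfrac1{10}v^2+4\eta\sigma^2w\big).
\]

It remains to average over $\E$. By \eqref{eq:moments},
\[
|X|\le\frac{2.15}{40}+\frac4{40^2}\le\frac1{16},\qquad
\Ex X\le s\eta\big(-\tfrac74\delta^2+4\eta\,\dof\,\sigma^2\big),\qquad
\Ex|X|\le s\eta\big(3\delta^2+4\eta\,\dof\,\sigma^2\big).
\]
Therefore $e^X\le1+X+X^2\le1+X+|X|/16$, and
$\log\Ex e^X\le s\eta(-\frac32\delta^2+5\eta\,\dof\,\sigma^2)$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:general}}

If $b_0=0$, then $\T_0=\T^*$, there is no noise, and the iterates do not move.
Otherwise every $b_t$ is positive, and $(1-\eta/4)b_t\le b_{t+1}\le b_t$. Note also
that $\eta\le1/160$. Define
\[
y_0=\frac12,\qquad y_{t+1}=\frac{(1+\eta)\fro{\T_t^+-\T^*}^2}{b_t},
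\]
up to the stopping time $\tau=\inf\{t:y_t>1\}$.

\textit{Bounding $\fro{\T_t-\T^*}^2$ before time $\tau$.}
We claim that
\begin{equation}\label{eq:before}
\T_t\in\Mr\quad\text{and}\quad\fro{\T_t-\T^*}^2\le y_tb_t\le b_t
\qquad\text{for all }t<\tau .
\end{equation}
In particular, $y_{t+1}$ is well defined when $t<\tau$. The case $t=0$ is clear.
Suppose that \eqref{eq:before} holds for $t$ and that $t+1<\tau$. Then
\[
\fro{\T_t^+-\T^*}^2\le b_0\le\eta\lmin^2/32\le\lmin^2/100 .
\]
Hence $\fro{\T_t^+}\ge\frac9{10}\fro{\T^*}$, which gives
$\xi_t\ge\|\T^*\|_\infty$. Trimming therefore moves no entry away from the
corresponding entry of $\T^*$. So $\fro{\W_t-\T^*}\le\fro{\T_t^+-\T^*}$, whether
or not we trim. By Lemma~\ref{lem:ttsvd}, $\T_{t+1}\in\Mr$ and
\[
\fro{\T_{t+1}-\T^*}^2\le\frac{\fro{\T_t^+-\T^*}^2}{1-\eta/4}
\le\frac{y_{t+1}b_{t+1}}{(1+\eta)(1-\eta/4)^2}\le y_{t+1}b_{t+1}.
\]

\textit{Estimation of $\mathbb P(\tau\le T)$.}
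Let $\Ex_t$ denote expectation given the rounds before $t$. On the event
$\{t<\tau\}$, apply Lemma~\ref{lem:step} to $\T_t$ with
$s=2\theta(1+\eta)/b_t\le4\theta/b_t$. Its hypotheses hold because
$\delta^2\le b_t$ by \eqref{eq:before}, and
\[
Kb_t\le K\eta\lmin^2\le\lmin^2,\qquad
\max\{\eta K,\,s\eta Kb_t\}\le4\theta\eta K\le\frac1{40},\qquad
s\eta\sigma^2\le\frac{4\theta\eta\sigma^2}{b_t}\le\frac1{40}.
\]
We have $s(1-\frac32\eta)\delta^2\le(1-\frac\eta2)\,2\theta y_t$ by
\eqref{eq:before}, and $5s\eta^2\dof\,\sigma^2\le\eta\theta/2$ by the definition of
$b_t$. The lemma and the convexity of the exponential now give
\[
\Ex_t\,e^{2\theta y_{t+1}}
\le\exp\Big(\big(1-\tfrac\eta2\big)2\theta y_t+\tfrac\eta2\,\theta\Big)
\le e^{2\theta y_t}+\eta e^\theta\qquad\text{on }\{t<\tau\}.
\]
Thus $\Ex\exp(2\theta y_{\min(t,\tau)})$ starts at $e^\theta$ and grows by at most
$\eta e^\theta$ per round. Since $y_\tau>1$, Markov's inequality yields
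\[
\mathbb P(\tau\le T)\le e^{-2\theta}\,\Ex\exp(2\theta y_{\min(T,\tau)})
\le(1+\eta T)e^{-\theta}.
\]
Together with \eqref{eq:before}, this proves the theorem. \qed

\section*{Proof of Theorem~\ref{thm:local}}

Take $\theta=20\log d$, so that $1\le\theta\le5d^2\le5\,\dof$ and
$160(\dof+\theta)\le C_2\dof$. The step size condition gives $\eta\le1/C_0$ and
$160\,\theta\eta K=C_0\eta\,n\mu^2\rmax^2d^2\log d\le1$. The other two conditions
give
\[
b_0\le2\eta^2\lmin^2+\frac{960}{n^2}\eta^2\lmin^2\le242\,\eta^2\lmin^2
\le\frac{\eta\lmin^2}{32}.
\]
Theorem~\ref{thm:general} then gives the stated bound, with failure probability at
most $(1+\eta T)d^{-20}<3Td^{-20}$. \qed

\section{Conclusion and Discussion}

We have derived the local convergence theorem of \cite{CLZZ} from two
deterministic facts about a Frobenius ball around the target and one exponential
moment bound. In that ball TTSVD barely increases the distance to the target, and
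every tensor of the correct rank is incoherent. The error is therefore the only
quantity that must be followed in time. Theorem~\ref{thm:general} also justifies
dropping the trimming step, which \cite{CLZZ} recommends on numerical grounds.

We have not addressed how to compute the warm start. In view of
Remark~\ref{rem:physical}, it would also be useful to find non-uniform sampling
rules for which an analogue of Lemma~\ref{lem:local} holds for physical states with
$K$ polynomial in $n$.

\end{document}
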